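# NONPARAMETRIC DISCRIMINATION: THE LIMITS OF SEPARATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Call a discrimination procedure *separate* if it gives each population a score computed from that population's own sample and chooses the higher score. Common randomization is allowed. Let $\mathcal H$ be a countable class of sets, and consider the regions that test one of two variates for membership in a set of $\mathcal H$. We prove that separate procedures can do as well as the best such region, asymptotically and uniformly over all pairs of populations, if and only if $\mathcal H$ has finite Littlestone dimension. For unrestricted procedures, finite Vapnik–Chervonenkis dimension is enough. We also show that separate procedures cannot be uniformly consistent for linearly separable populations in four dimensions. For $p$-variate spherical normal populations whose unknown means differ by a fixed amount in one unknown variate, they need samples of order $p$, while unrestricted procedures need only order $\log p$.

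## 1. Introduction

An observation $Z$ has come from one of two distributions $F$ and $G$, and we must say which. If the densities $f$ and $g$ are known, we use the likelihood ratio procedure $L(c)$, which chooses $F$ when $f(z)>cg(z)$. Otherwise we must rely on a sample $X=(X_1,\dots,X_m)$ from $F$ and a sample $Y=(Y_1,\dots,Y_n)$ from $G$. Fix and Hodges [1] proposed to estimate the two numbers $f(z)$ and $g(z)$ and compare the estimates. Their report does this in two ways:

(i) each estimate is computed from its own sample;

(ii) the samples are pooled, so that each estimate may depend on both.

The estimates of their Section 4 are of the first kind. The nearest neighbor rule of their Section 5, which they preferred on intuitive grounds, is of the second. Under continuity assumptions both are consistent for each fixed pair $F,G$. They also defined *uniform* consistency, which asks that one sample size serve for a whole family of pairs. This is the property needed by anyone who must decide how many observations to take.

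Every procedure can be written in form (ii), whereas form (i) is a restriction. It covers all classifiers that fit a model to each population by itself, however elaborate the model. Is anything lost by this restriction?

Comparisons such as that of Ng and Jordan [2] concern particular procedures. Yang [3] and Audibert and Tsybakov [4] give conditions under which rules based on estimated conditional probabilities attain optimal rates. Accurate estimates of the two populations always yield an accurate classifier; see Palmer and Goldberg [5]. None of this settles the question, because two scores may be correctly ordered without estimating anything.

The closest earlier work is that of Goldberg [6, 7]. He formulated the restriction in the PAC model, for populations that do not overlap, and asked whether it makes learning harder. He found procedures of type (i) for several families, including unions of intervals and half-planes. We know of no family of finite Vapnik–Chervonenkis (VC) dimension for which such procedures had been shown not to exist.

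We define our terms in Section 2. In Section 3 we show that in a simple normal model the restriction raises the order of the necessary sample size from $\log p$ to $p$.

In Section 4 we show that in nonparametric problems no sample size need suffice. This happens for overlapping populations in the plane whose best boundary is a line parallel to an axis. It also happens for populations in four dimensions that are completely separated by a hyperplane. Thus the restriction studied by Goldberg does make learning harder, regardless of computational cost. These results follow from a structure theorem: on a suitable grid, every procedure of type (i) compares the two samples in only one variate at a time.

In Section 5 we locate the dividing line. For regions that test one of two or more variates against a countable class $\mathcal H$, procedures of type (i) with common randomization succeed uniformly exactly when $\mathcal H$ has finite Littlestone dimension. The same condition governs online learning [8] and approximately differentially private learning [9, 10].

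Several ideas in the proofs have precedents. Ramsey's theorem was used against learners of thresholds by Alon, Livni, Malliaris and Moran [9]. The tendency of orderings on large grids to become lexicographic is classical; see Fishburn and Graham [11]. Our averaging step is a finite form of an argument familiar from Ryll-Nardzewski's theory of spreadable sequences [12]. The rank in Section 5 is Shelah's [13], and its use to decompose a distribution is in the spirit of the stable regularity lemma of Malliaris and Shelah [14].

## 2. The notion of a separate procedure

**Definition 1.** A procedure is *separate* if there are real measurable functions
$$a(z,X,\omega),\qquad b(z,Y,\omega)$$
such that it chooses $F$ when $a>b$, chooses $G$ when $a<b$, and tosses a fair coin when $a=b$. Here $\omega$ is a random element, independent of the observations, whose law does not depend on $F$ and $G$.

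The two scores may be different functions. They may be designed with full knowledge of $m$, $n$ and the family of pairs under consideration. They need not be positive or integrate to one. The element $\omega$ may contain both private and common randomization.

Let $P_1$ and $P_2$ denote probabilities when $Z$ comes from $F$ and from $G$, the samples and $\omega$ being random as well. The *risk* is
$$R_c=P_1\{\text{choose }G\}+c\,P_2\{\text{choose }F\}.$$
It is minimized by $L(c)$, and its excess over this minimum is the *regret*. In Sections 3 and 4 we take $c=1$. A coin toss then has risk $1$, and the regret equals
$$\int (f-g)^+\,P\{\text{choose }G\mid z\}+\int (g-f)^+\,P\{\text{choose }F\mid z\}. \tag{1}$$

**Definition 2.** A sequence of procedures is *uniformly consistent* on a family of pairs $(F,G)$ if the supremum of its regret over the family tends to $0$ as $m,n\to\infty$.

The definition in [1] asks for uniform agreement with the decisions of $L(c)$. It implies ours, so our negative results apply to it. The two coincide for mutually singular pairs.

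For a measurable set $h$, write $R_c(h)$ for the risk of choosing $F$ exactly on $h$.

**Definition 3.** A sequence of procedures *matches* a class $\mathcal R$ of regions if
$$\limsup_{m,n\to\infty}\ \sup_{F,G}\ \Big[R_c-\inf_{h\in\mathcal R}R_c(h)\Big]\le 0,$$
the supremum being over all pairs of distributions.

Let $F_m$ and $G_n$ be the empirical distributions. We shall use the standard inequality [15, 16]
$$E\sup_{h\in\mathcal R}|F_m(h)-F(h)|\le C\sqrt{v/m}, \tag{2}$$
valid with an absolute constant $C$ for a countable class of VC dimension at most $v$, where $v\ge1$. It shows that such a class is matched by the pooled procedure that minimizes $F_m(h^{\mathsf c})+cG_n(h)$.

## 3. Separate procedures in the parametric case

Let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$, and suppose
$$F=N(\theta,I),\qquad G=N(\theta+\Delta e_j,I).$$
The number $\Delta>0$ is known, while $\theta$ and $j$ are not. The risk of $L(1)$ is $2\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function.

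**Theorem 1.** *If $m=n$, every separate procedure satisfies*
$$\sup_{\theta,j}R_1\ \ge\ 1-e^{\Delta^2/2}\,\frac{1+2\Delta\sqrt n}{\sqrt p}.$$

**Proof.** The idea is that the distribution of one real score cannot respond strongly to each of $p$ different displacements.

The deviations of each sample from its mean are independent of the means and have a known law, so we absorb them into $\omega$. Let $j$ be uniform and let $\theta$ have the law $N(0,T^2I)$. With $\xi,\xi',\zeta$ independent standard normal vectors, put
$$U=\xi/\sqrt n-\zeta,\qquad V=\xi'/\sqrt n-\zeta .$$
The pair $(\bar X-Z,\bar Y-Z)$ may be represented as $(U,V+\Delta e_j)$ under $P_1$, and as $(U-\Delta e_j,V)$ under $P_2$.

In both cases the law of $Z$ given $(\xi,\xi',\zeta,j)$ is a translate of $N(0,T^2I)$ by a vector not depending on $T$. With an error in total variation that vanishes as $T\to\infty$, we may therefore take $Z$ to be $N(0,T^2I)$ and independent of the rest. Fix $Z$ and $\omega$, regard the scores as functions of $\bar X-Z$ and $\bar Y-Z$, and put
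$$S_0=E\operatorname{sgn}\big(a(U)-b(V)\big),$$
$$S_1=E\operatorname{sgn}\big(a(U)-b(V+\Delta e_j)\big),\qquad S_2=E\operatorname{sgn}\big(a(U-\Delta e_j)-b(V)\big).$$
The risk is $1-(S_1-S_2)/2$. It suffices to bound $|S_1-S_0|$ and $|S_2-S_0|$ by the quantity subtracted in the theorem. The two arguments are the same, and we give the first.

Given $V=v$, we have $U=rv+\kappa\eta$ with $\eta$ standard normal, $r=n/(n+1)$ and $\kappa^2=(2n+1)/(n(n+1))$. Thus $r/\kappa\le\sqrt n$. Define
$$H(v,t)=E\operatorname{sgn}\big(a(rv+\kappa\eta)-t\big).$$
Differentiating the normal density with respect to $v_j$ gives
$$\partial_jH(v,t)=\frac r\kappa\,E\big[\eta_j\operatorname{sgn}\big(a(rv+\kappa\eta)-t\big)\big].$$

Take any real numbers $t_1,\dots,t_p$ and any unit vector $\lambda$. Arrange the indices so that the $t_j$ are nondecreasing, and put $W_k=\sum_{j\le k}\lambda_j\eta_j$, with $W_0=0$. Since $\operatorname{sgn}(a-t)=1\{t<a\}+1\{t\le a\}-1$,
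$$\sum_j\lambda_j\eta_j\operatorname{sgn}(a-t_j)\le 2\max_kW_k-W_p .$$
The $W_k$ are distributed as values of a Brownian motion on $[0,1]$, so the right side has expectation at most $2$. As $\lambda$ and the $t_j$ were arbitrary, the functions $D_j(v)=\sup_t|\partial_jH(v,t)|$ satisfy
$$\sum_jD_j(v)^2\le 4n .$$
They are measurable, being suprema of continuous functions.

For $|x|\le\Delta$, the likelihood ratio of $V+xe_j$ to $V$ has second moment at most $e^{\Delta^2}$. Now $S_1=EH(V,b(V+\Delta e_j))$, so the Schwarz inequality gives
$$\Big|S_1-EH\big(V+\Delta e_j,\,b(V+\Delta e_j)\big)\Big|
\le\frac1p\sum_j\int_0^\Delta ED_j(V+xe_j)\,dx
\le 2\Delta e^{\Delta^2/2}\sqrt{n/p}.$$
With $j$ random, the likelihood ratio of $V+\Delta e_j$ to $V$ is the average of $p$ independent ratios, and has variance at most $e^{\Delta^2}/p$. Since $|H|\le1$ and $S_0=EH(V,b(V))$,
$$\Big|EH\big(V+\Delta e_j,\,b(V+\Delta e_j)\big)-S_0\Big|\le e^{\Delta^2/2}/\sqrt p .$$
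Adding the two bounds completes the proof. ∎

**Remarks.** (1) Fix $\Delta$ and let $p\to\infty$. If $n/p\to0$, no separate procedure is better in the worst case than a coin. If $n/p\to\infty$, both sample means converge in norm, and the separate rule "choose the nearer mean" has vanishing regret. The order $p$ is therefore exact.

(2) If $n/\log p\to\infty$, the largest coordinate of $\bar Y-\bar X$ identifies $j$ with probability tending to one. Cutting that variate midway between the means is a pooled procedure with vanishing regret.

(3) Accumulation of noise is well known for particular rules [17]. Theorem 1 says that no choice of scores avoids it. The obstacle resembles that in the gap-Hamming problem of communication complexity [18].

## 4. Separate procedures in the nonparametric case

We begin on the finite grid $[N]^p$, where $[N]=\{1,\dots,N\}$. A *configuration* is a list
$$C=(z,x_1,\dots,x_m,y_1,\dots,y_n)$$
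of grid points whose values are distinct in each variate. Its *pattern* is $\pi=(\pi_1,\dots,\pi_p)$, where $\pi_i$ is the order of the $m+n+1$ labels in variate $i$. Deleting the $y$'s from every $\pi_i$ gives the *$X$-pattern* $\tau$. Deleting the $x$'s gives the *$Y$-pattern* $\tau'$. What $\pi_i$ adds to $\tau$ and $\tau'$ is the way the two samples interlace in variate $i$.

**Definition 4.** A *one-variate rule* is a function $\psi$ from patterns to $\{-1,0,1\}$ with the following property. For each $\tau$ there is a variate $\iota(\tau)$ such that $\psi(\pi)$ is determined by $\tau$, $\tau'$ and $\pi_{\iota(\tau)}$. As a procedure, the rule chooses $F$ with probability $(1+\psi)/2$.

For a separate procedure write $\sigma(C)=\operatorname{sgn}(a-b)$. This is a function of $\omega$.

**Theorem 2.** *Given $p,m,n,M$ and $\delta>0$, there is an $N$ with the following property. For every separate procedure on $[N]^p$, there are $M$-element sets $S_1,\dots,S_p\subset[N]$ and a random one-variate rule $\Psi$ such that*
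$$\big|E\sigma(C)-E\Psi(\pi(C))\big|\le\delta$$
*for every configuration $C$ in $S_1\times\dots\times S_p$.*

We use the product Ramsey theorem [19, Section 5.1]. Let $k_1,\dots,k_s$, a number of colors and a desired size be given. If $N$ is large enough and the tuples $(A_1,\dots,A_s)$ of $k_i$-element subsets of $[N]$ are colored, then there are sets $T_1,\dots,T_s$ of the desired size such that all tuples with $A_i\subset T_i$ have one color.

Applying this once for each order type gives the form we need. On a suitable subgrid, a function of a fixed number of points, taking a fixed finite number of values, depends only on the order relations and equalities among those points in each variate.

**Proof.** The first three steps reduce the procedure to a mixture of comparisons that depend only on patterns. The fourth shows that such a comparison can use only one variate.

The constants are chosen in this order: an integer $J\ge12/\delta$; a large integer $B$; a large integer $\ell$ and a small positive $\eta\le\delta/3$; finally $N$. Only the ordering of finitely many scores matters, so we may suppose that $\omega$ takes finitely many values.

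*Step 1: making moments homogeneous.* By Ramsey's theorem there are sets $Q_1,\dots,Q_p$, each of size at least $\max(M,2B\ell+1)$, with two properties on their product. The values of $E\sigma(C)$ for configurations of the same pattern differ by at most $\eta$. The values of $E\sigma(C)\sigma(C')$ for pairs $(C,C')$ with the same order relations also differ by at most $\eta$. We take any $M$-element subsets $S_i\subset Q_i$.

*Step 2: averaging over blocks.* Fix a point $z^*$ whose $i$th coordinate is central in $Q_i$. On each side of that coordinate, mark off $B$ disjoint blocks of $\ell$ consecutive elements of $Q_i$.

A *block configuration* $\Gamma$ puts $z$ at $z^*$ and assigns a block to each coordinate of each sample point, the blocks in any one variate being distinct. It has a well-defined pattern. Let $\bar\sigma(\Gamma)$ be the average of $\sigma$ when the coordinates are drawn independently and uniformly from their blocks. This is still a function of $\omega$.

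Suppose $\Gamma$ and $\Gamma'$ have the same pattern and differ in a single coordinate, which they assign to blocks $D$ and $D'$. Fix the values of all other coordinates, and write $\sigma_t$ for $\sigma$ when this coordinate equals $t\in D\cup D'$. No other coordinate in this variate lies in or between the two blocks. Hence all the moments $E\sigma_t\sigma_{t'}$ with $t\ne t'$ are within $\eta$ of one number $\kappa\in[-1,1]$.

Put $w_t=1/\ell$ on $D$ and $w_t=-1/\ell$ on $D'$. Since $\sum w_t=0$,
$$E\Big(\sum_tw_t\sigma_t\Big)^2=\sum_{t,t'}w_tw_{t'}\,(E\sigma_t\sigma_{t'}-\kappa)\le4\eta+4/\ell .$$
Averaging over the other coordinates gives $E|\bar\sigma(\Gamma)-\bar\sigma(\Gamma')|\le2\sqrt{\eta+1/\ell}$.

Any two block configurations with the same pattern are joined by at most $2p(m+n)$ such single moves. Indeed, each can be moved to their coordinatewise maximum, starting with the largest coordinate in each variate. The number of block configurations does not depend on $\ell$ or $\eta$. We may therefore choose these so that
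$$E\max|\bar\sigma(\Gamma)-\bar\sigma(\Gamma')|\le\delta/3, \tag{3}$$
the maximum being over all pairs with the same pattern.

*Step 3: passing to quantiles.* Fix $\omega$. Write $\Gamma=(V,W)$, where $V$ assigns blocks to the $x$'s and $W$ to the $y$'s. Drawing the coordinates from their blocks makes the two scores independent random variables, whose laws depend only on $V$ and on $W$ respectively.

For $1\le\alpha,\beta\le J$, let $a^\alpha(V)$ and $b^\beta(W)$ be their lower quantiles of orders $\alpha/J$ and $\beta/J$. The sign of a difference of two quantile functions is monotone in each order. Comparing its integral with its Riemann sum gives
$$\Big|\bar\sigma(V,W)-J^{-2}\sum_{\alpha,\beta}\operatorname{sgn}\big(a^\alpha(V)-b^\beta(W)\big)\Big|\le4/J\le\delta/3. \tag{4}$$

Apply Ramsey's theorem again, now to the $2p$ rows of $B$ blocks. If $B$ is large enough in terms of $p,m,n,J$, we can retain $(m+1)(n+6)$ blocks in each row so that, on the retained blocks and for all $\alpha,\beta$,
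$$\operatorname{sgn}\big(a^\alpha(V)-b^\beta(W)\big)=\psi_{\alpha\beta}\big(\pi(V,W)\big)$$
for some functions $\psi_{\alpha\beta}$ of the pattern alone. The retained blocks and these functions may depend on $\omega$. In each variate, number the retained blocks consecutively by nonzero integers, with $z^*$ at $0$.

*Step 4: each $\psi=\psi_{\alpha\beta}$ is a one-variate rule.* Fix $\tau$. Call variate $i$ *active* if $\psi$ differs at two patterns that have $X$-pattern $\tau$, have the same $Y$-pattern, and agree in every variate other than $i$. Once $\tau$ and $\tau'$ are given, the interlacings can be changed one variate at a time. It is therefore enough to show that at most one variate is active.

Two interlacings consistent with $\tau$ and $\tau'$ are joined by a sequence of exchanges of an adjacent $x$ and $y$. So if $i$ is active, there are patterns $\pi^-$ and $\pi^+$, with $X$-pattern $\tau$ and $\psi(\pi^-)\ne\psi(\pi^+)$, that differ by one such exchange in variate $i$. Say that $x_j$ immediately precedes $y_k$ in $\pi^-$ and immediately follows it in $\pi^+$. Put
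$$e=\operatorname{sgn}\big(\psi(\pi^+)-\psi(\pi^-)\big).$$
Suppose a second variate $i'$ is also active, with corresponding label $x_{j'}$ and sign $e'$.

Choose $V$ with $X$-pattern $\tau$, placing its coordinates at nonzero multiples of $n+6$ of absolute value at most $m(n+6)$. Obtain $V'$ from $V$ by making two changes at once:

- move coordinate $i$ of $x_j$ by $2e$;
- move coordinate $i'$ of $x_{j'}$ by $-2e'$.

Between consecutive multiples of $n+6$ there are $n+1$ positions at distance greater than $2$ from both. Place coordinate $i$ of $y_k$ midway between the two positions of $x_j$. Place all the other $y$-coordinates at the positions just described, in the order prescribed by $\pi^\pm$.

This gives a $W$ for which $(V,W)$ and $(V',W)$ have the two patterns $\pi^\pm$, since the move in variate $i'$ crosses no $y$. By the choice of $e$, the pattern of $(V',W)$ has the larger value of $\psi$. Thus
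$$\operatorname{sgn}\big(a^\alpha(V')-b^\beta(W)\big)>\operatorname{sgn}\big(a^\alpha(V)-b^\beta(W)\big),$$
and so $a^\alpha(V')>a^\alpha(V)$. The same construction in variate $i'$, where the move was in the opposite sense, gives $a^\alpha(V')<a^\alpha(V)$. This is a contradiction.

*Step 5: conclusion.* Let $\Psi=\psi_{\alpha\beta}$, with $\omega$ random and $\alpha,\beta$ independent and uniform. Given $C$, choose a fixed block configuration $\Gamma_0$ with its pattern. For each $\omega$, choose also a block configuration $\Gamma_\omega$ with that pattern among the retained blocks.

By Step 1, $E\sigma(C)$ is within $\eta$ of $E\bar\sigma(\Gamma_0)$. By (3), this is within $\delta/3$ of $E\bar\sigma(\Gamma_\omega)$. By (4), this is within $\delta/3$ of $E\Psi(\pi(C))$. ∎

We next bound the regret of a one-variate rule. Let $(F_0,G_0)$ be a random pair of distribution functions on $[0,1]$, with densities $f_0,g_0$. Independently, choose a variate $i$ uniformly from $1,\dots,p$. Let $F$ and $G$ be the product distributions on $[0,1]^p$ having $F_0$ and $G_0$ in variate $i$ and the uniform distribution in all other variates.

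Define two measures on the unit square by
$$\lambda_+(A)=E\int 1_A\big(F_0(t),G_0(t)\big)\,(f_0-g_0)^+(t)\,dt,$$
$$\lambda_-(A)=E\int 1_A\big(F_0(t),G_0(t)\big)\,(g_0-f_0)^+(t)\,dt .$$
They record the quantiles of $z_i$ in the two populations when the right decision is $F$ and when it is $G$.

**Lemma 3.** *Suppose $\lambda\le\lambda_+$ and $\lambda\le\lambda_-$, and let $|\lambda|$ be the total mass of the measure $\lambda$. Suppose its first marginal is carried by an interval $I\subset[0,1]$ and has density at most $\kappa$. Then the average regret of any one-variate rule is at least*
$$|I|^{p-1}\Big(|\lambda|-\frac{\kappa|I|}{p}\Big).$$

**Proof.** Fix $i$, $F_0$, $G_0$ and $z$, and put $u=F_0(z_i)$, $v=G_0(z_i)$. In variate $i$, the order of $z$ and the $X$'s is almost surely that of $u$ and $m$ independent uniform variables. The corresponding statement holds for $v$ and the $Y$'s. Hence the joint law of $\tau$, $\tau'$ and $(\pi_l)_{l\ne i}$ depends only on $u$, $v$ and $(z_l)_{l\ne i}$.

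On the event $\iota(\tau)\ne i$, the rule uses only these patterns. The two probabilities
$$P\{\text{choose }F,\ \iota(\tau)\ne i\},\qquad P\{\text{choose }G,\ \iota(\tau)\ne i\}$$
are therefore functions of $u$, $v$ and $(z_l)_{l\ne i}$ alone.

Let $q_i(w)$ be the probability that $\iota(\tau)=i$ when $\tau$ is formed from the point $w$ and $m$ uniform points of the cube. The sum of the two probabilities above is $1-q_i(w)$, where $w$ is $z$ with its $i$th coordinate replaced by $u$.

Average (1) over $(F_0,G_0)$, replace both $\lambda_+$ and $\lambda_-$ by $\lambda$, and restrict the other variates to $I$. For the given $i$, the average regret is then at least
$$|\lambda|\,|I|^{p-1}-\kappa\int_{I^p}q_i(w)\,dw .$$
Since $\sum_iq_i=1$, averaging over $i$ proves the lemma. ∎

**Theorem 4.** *Let $m$ and $n$ be arbitrary. For every separate procedure on $\mathbb R^p$, the supremum of the regret over pairs with Lebesgue densities is at least:*

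(a) *$9/200$, for $p=2$ and the pairs such that, for some $i$ and $t$, $f\ge g$ where $z_i\le t$ and $f\le g$ where $z_i>t$;*

(b) *$1/4$, for $p=2$ and the pairs in which one population lies in a strip $\{s\le z_i\le t\}$ and the other lies outside it;*

(c) *$1-\frac1{2k}-\frac1p$, for any $p,k\ge1$ and the pairs in which $F$ lies in a set $\{z_i\in A\}$, with $A$ a union of $k+1$ intervals, and $G$ lies outside it.*

*Moreover, for each $\delta>0$ there is an $N$, depending only on $m,n,p,k,\delta$, such that the same bounds, less $\delta$, hold for separate procedures and pairs of distributions on $[N]^p$.*

**Proof.** We first obtain the bounds for one-variate rules. Divide $[0,1]$ into $K$ equal cells. We specify $F_0$ and $G_0$ by the masses of the cells, each mass being spread uniformly over its cell.

(a) Take $K=4$ and $s$ uniform on $[0,4/5]$, with masses
$$F_0:\ \big(s,\tfrac15,0,\tfrac45-s\big),\qquad G_0:\ \big(s,0,\tfrac15,\tfrac45-s\big).$$
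On the second cell $(u,v)=(s+t,s)$, and on the third $(u,v)=(s+\frac15,s+t)$, where $0\le t\le\frac15$. Both $\lambda_+$ and $\lambda_-$ therefore have density $5/4$ on
$$\{\tfrac15\le u\le\tfrac45,\ \ 0\le u-v\le\tfrac15\}.$$
Lemma 3, with $|I|=3/5$, $\kappa=1/4$ and $|\lambda|=3/20$, gives $9/200$.

(b) Take $K=3$ and $s$ uniform on $[0,1]$. Let a fair coin decide which population has masses $(0,1,0)$, the other having masses $(s,0,1-s)$. Both $\lambda_+$ and $\lambda_-$ are at least half of Lebesgue measure on the square. Lemma 3, with $I=[0,1]$ and $\kappa=|\lambda|=1/2$, gives $1/4$.

(c) Take $K=2k+2$ and $s$ uniform on $[0,1/k]$. Put $t_0=0$, $t_{k+1}=1$, and $t_j=s+(j-1)/k$ for $1\le j\le k$. For $1\le j\le k+1$, give mass $t_j-t_{j-1}$ to cell $2j-1$ under $F_0$ and to cell $2j$ under $G_0$.

On cell $2j-1$ we have $v=t_{j-1}$, while $u$ runs over $[t_{j-1},t_j]$. On cell $2j$ we have $u=t_j$, while $v$ runs over the same interval. Both $\lambda_+$ and $\lambda_-$ therefore dominate the measure of density $k$ on
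$$\{0\le v\le u\le1,\ \ u-v\le1/k\}.$$
Lemma 3 applies with $I=[0,1]$, $\kappa=1$ and $|\lambda|=1-1/(2k)$.

The three bounds hold also for random one-variate rules, by averaging. Now consider a separate procedure on $[N]^p$. Apply Theorem 2 with accuracy $\delta/2$ and with $M$ a large multiple of $K$. In each variate $l$, send $t\in(0,1]$ to the $\lceil Mt\rceil$th smallest element of $S_l$. This carries the pairs above to pairs of the required kind on the grid. It preserves the risk of $L(1)$, since the densities are constant on the cells.

The pattern of the observations is preserved unless two of them acquire the same value in some variate. This has probability at most $p(m+n+1)^2K/M$. For large $M$, the risk of the separate procedure at each grid pair is thus within $\delta$ of the risk of $\Psi$ at the original pair. Some pair has regret at least the average, which proves the statement about grids.

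Finally, a separate procedure on $\mathbb R^p$ induces one on $[N]^p$. We add independent perturbations, uniform on a small cube, to all the observations, and include the perturbations in $\omega$. The induced procedure has the regret of the original procedure at the perturbed populations. These have Lebesgue densities and are still of the required kind. Let $\delta\to0$. ∎

**Corollary 5.** (a) *For all $m,n$, every separate procedure on $\mathbb R^4$ has supremum risk at least $1/4$ over the pairs that have Lebesgue densities and are strictly separated by a hyperplane.*

(b) *Suppose $m=n$ and the same scoring function is used for both samples. Then the supremum risk is at least $1/4$ over the pairs in the plane for which $F$ lies in an axis-parallel rectangle and $G$ lies outside it.*

**Proof.** Map the grid into $\mathbb R^4$ by $(z_1,z_2)\mapsto(z_1,z_1^2,z_2,z_2^2)$. For integers $s\le t$, the expression $(z_i-s+\frac12)(z_i-t-\frac12)$ is an affine function of the image. It is negative at grid points in the strip $s\le z_i\le t$ and positive at the others. Sufficiently small perturbations in $\mathbb R^4$ preserve this separation, so (a) follows from Theorem 4(b).

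Under the hypothesis of (b), exchanging $F$ and $G$ leaves the risk unchanged. We may therefore take $F$ to be the population inside the strip. The pairs constructed have bounded supports, so the strip can be cut down to a rectangle. ∎

**Remarks.** (1) On every family in Theorem 4 and Corollary 5, a pooled procedure has regret $O(m^{-1/2}+n^{-1/2})$ uniformly, by (2).

(2) In Theorem 4(c) the populations do not overlap. Yet for large fixed $k$ and $p$, every separate procedure is in the worst case almost as bad as a coin, at every sample size.

(3) The pairs used in (a) have $f=g$ on a set of positive probability, a case excluded in [1]. Adding an arbitrarily small mass to $F$ throughout one side of the cut, and to $G$ throughout the other, removes the ties and leaves the bound on the supremum unchanged.

## 5. When separate procedures suffice

The argument of Section 4 needed arbitrarily long ordered sets in two variates. We now show that separate procedures succeed whenever the regions cannot define long orderings.

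A *ladder* of length $N$ in a class $\mathcal R$ consists of points $w_1,\dots,w_N$ and sets $h_1,\dots,h_N\in\mathcal R$ with
$$w_s\in h_t\iff s\le t .$$
The *Littlestone dimension* of $\mathcal R$ is the greatest depth of a complete binary tree, with points at its inner nodes, in which every path agrees with the membership indicators of some set of $\mathcal R$.

We shall use trees of the dual kind. An *$\mathcal R$-tree* is a finite binary tree with a set of $\mathcal R$ at each inner node. A point passes to the left or right according to its membership in that set, so the leaves partition the sample space $\mathcal Z$. The *rank* $\rho(S)$ of a nonempty set $S$ is the greatest depth of a complete $\mathcal R$-tree all of whose leaves meet $S$. Rank is monotone under inclusion. Joining two trees under a new root shows that
$$\rho(S)\ge1+\min\{\rho(S\cap h),\ \rho(S\setminus h)\} \tag{5}$$
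whenever $h\in\mathcal R$ and both parts are nonempty.

A theorem of Shelah [13] (see also [20], and [9] for this formulation) states that the Littlestone dimension is finite if and only if ladders have bounded length. Reversing the indices of a ladder exchanges the roles of points and sets. The same theorem therefore shows that these conditions are equivalent to $\rho(\mathcal Z)<\infty$. They imply finite VC dimension, since $N$ shattered points yield a ladder of length $N$.

**Theorem 6.** *Let $\mathcal R$ be a countable class of measurable sets with $d=\rho(\mathcal Z)<\infty$. Let $c>0$ and let $J$ be a positive integer. There is a separate procedure, with $\omega$ uniform on $\{0,\dots,J-1\}$, such that for all $F$ and $G$*
$$R_c\le\inf_{h\in\mathcal R}R_c(h)+\frac{2(1+c)d}{J}+C\Big(\frac1{\sqrt m}+\frac c{\sqrt n}\Big),$$
*where $C$ depends only on $\mathcal R$ and $J$. Consequently $\mathcal R$ is matched by a sequence of separate procedures.*

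**Proof.** Each sample will produce a histogram in which rank plays the part of dimension. The two histograms have different cells. We shall show that comparing them is nevertheless an exact likelihood ratio procedure for two measures close to the empirical ones.

Put $s_k=2^k-1$, so that $s_{k+1}=2s_k+1$. For an empirical distribution $\mu$, define
$$\mathcal E_k(\mu)=\min\sum_T\mu(T)\rho(T).$$
The minimum is over $\mathcal R$-trees of depth at most $s_k$, and the sum is over their nonempty leaves. The minimum is attained, since the sum has only finitely many possible values. We select the first minimizing tree in a fixed enumeration, which is a measurable choice. Clearly
$$d=\mathcal E_0(\mu)\ge\mathcal E_1(\mu)\ge\dots\ge0 .$$

Let $k=\omega$. Let $T(z)$ be the leaf containing $z$ in the minimizing tree for $\mathcal E_k(F_m)$, and let $U(z)$ be the corresponding leaf for $\mathcal E_k(G_n)$. Fix $\Lambda>\max(1,cm,n/c)$ and take the scores
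$$a=\frac{F_m(T(z))}{\Lambda^{\rho(T(z))}},\qquad b=c\,\frac{G_n(U(z))}{\Lambda^{\rho(U(z))}} .$$
Let $\varphi(z)\in\{0,\frac12,1\}$ be the resulting probability of choosing $F$. Put
$$\gamma=\mathcal E_k(F_m)-\mathcal E_{k+1}(F_m),\qquad \gamma'=\mathcal E_k(G_n)-\mathcal E_{k+1}(G_n).$$
Whatever the samples, each of these has mean at most $d/J$ over $k$.

Fix $h\in\mathcal R$. Attach the second tree to every leaf of the first, and then split every leaf by $h$. The result is an $\mathcal R$-tree of depth at most $s_{k+1}$. Call its nonempty leaves *atoms*. An atom $A$ lies in one leaf $T$ and one leaf $U$, and both $\varphi$ and $1_h$ are constant on it. Call $A$ *$F$-full* if $\rho(A)=\rho(T)$, and *$G$-full* if $\rho(A)=\rho(U)$.

We need two facts about full atoms.

First, the atoms that are not $F$-full have total $F_m$-mass at most $\gamma$. Indeed, on each of them the rank has fallen by at least one, whereas $\sum_AF_m(A)\rho(A)\ge\mathcal E_{k+1}(F_m)$.

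Second, each leaf $T$ contains at most one $F$-full atom. Two distinct atoms lie on opposite sides of some set of $\mathcal R$. If both had rank $\rho(T)$, then (5) would give $\rho(T)\ge\rho(T)+1$.

The same facts hold for $G$. Define $F^\circ(A)=F_m(T)$ if $A$ is $F$-full, and $F^\circ(A)=0$ otherwise. Define $G^\circ$ similarly. The two facts give
$$\sum_A|F^\circ(A)-F_m(A)|\le2\gamma,\qquad \sum_A|G^\circ(A)-G_n(A)|\le2\gamma'. \tag{6}$$

Suppose $F^\circ(A)>cG^\circ(A)$. Then $A$ is $F$-full and $F_m(T)\ge1/m$. If $A$ is also $G$-full, then $\rho(T)=\rho(U)$, and so $a>b$ on $A$. If it is not, then $\rho(U)\ge\rho(T)+1$, and
$$b\le c\,\Lambda^{-\rho(T)-1}<\Lambda^{-\rho(T)}/m\le a .$$
In either case $\varphi=1$ on $A$. In the same way, $F^\circ(A)<cG^\circ(A)$ implies $\varphi=0$ on $A$. Hence
$$\sum_A(1_h-\varphi)(A)\,\big(F^\circ(A)-cG^\circ(A)\big)\le0,$$
and by (6),
$$\int(1_h-\varphi)\,d(F_m-cG_n)\le2\gamma+2c\gamma'. \tag{7}$$

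Let $\mathcal D$ be the countable class of unions of leaves of $\mathcal R$-trees of depth at most $s_J$. Its members are Boolean combinations of a bounded number of sets of $\mathcal R$, so it has finite VC dimension. It contains $h$, and $\varphi$ is the average of the indicators of two of its members.

By (2), replacing $F_m,G_n$ by $F,G$ in (7) changes the expectation of the left side by at most $C(m^{-1/2}+cn^{-1/2})$. After this replacement the expectation is $R_c-R_c(h)$, which proves the inequality. The last assertion follows by letting $J$ tend to infinity slowly enough with $\min(m,n)$. ∎

We can now state the characterization. For a class $\mathcal H$ of subsets of $\mathcal Z$, let $\mathcal H^{(p)}$ consist of the regions
$$\{z\in\mathcal Z^p:\ z_i\in h\},\qquad 1\le i\le p,\quad h\in\mathcal H .$$

**Theorem 7.** *For a nonempty countable class $\mathcal H$ of measurable sets, the following are equivalent.*

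(a) *$\mathcal H$ has finite Littlestone dimension.*

(b) *For every $p$ and every $c>0$, the class $\mathcal H^{(p)}$ is matched by a sequence of separate procedures.*

(c) *For $c=1$, the class $\mathcal H^{(2)}$ is matched by a sequence of separate procedures.*

(d) *For $c=1$ and some $m,n$, some separate procedure has regret at most $1/25$ at every pair $(F,G)$ for which a region of $\mathcal H^{(2)}$ attains the risk of $L(1)$.*

**Proof.** In a ladder of length $N$ for $\mathcal H^{(p)}$, at least $N/p$ of the regions use the same variate. Keeping those indices gives a ladder for $\mathcal H$. Thus (a) implies that $\mathcal H^{(p)}$ has ladders of bounded length, and Theorem 6 gives (b). Clearly (b) implies (c), and (c) implies (d).

Suppose (a) fails, and fix $m$ and $n$. Take the $N$ of Theorem 4(a) for some $\delta<1/200$, and take a ladder of length $N$ in $\mathcal H$. Identify $[N]^2$ with $\{w_1,\dots,w_N\}^2$. The cuts $\{z_i\le t\}$ are then traces of regions of $\mathcal H^{(2)}$. Every separate procedure therefore has regret at least $9/200-\delta>1/25$ at some pair of the kind described in (d). So (d) fails. ∎

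**Remarks.** (1) Theorem 7 leaves no intermediate case. On the pairs described in (d), the minimax regret among separate procedures either tends to zero or is at least $9/200$ at every sample size.

(2) The second variate is essential to our proof of necessity. We do not characterize the individual classes, without this product structure, that separate procedures can match. Nor do we settle linearly separable populations in three dimensions, the case between Goldberg's result for the plane and Corollary 5.

(3) The grids of Section 4 are of Ramsey size, and the constant in Theorem 6 grows very rapidly with $J$. We make no claim of efficiency for that procedure. Theorem 1 shows that separateness has a cost in problems of ordinary size as well.

When the Littlestone dimension is finite, the procedure may be described as follows. Draw a level $k$ at random and use it for both samples. For each sample, find the tree of depth at most $2^k-1$ whose cells have the smallest average rank under that sample. Form the histogram on these cells, assigning volume $\Lambda^r$ to a cell of rank $r$. Then apply $L(c)$ to the two histograms.
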